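\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\let\hat\widehat
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\Y{\mathbb{Y}}
\newcommand\cB{\mathcal{B}}
\newcommand\cK{\mathcal{K}}
\newcommand\cM{\mathcal{M}}
\newcommand\norm[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\sign}{sign}

\title{Minimax Manifold Estimation by Hausdorff Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Genovese, Perone-Pacifico, Verdinelli and
Wasserman that a $d$-dimensional manifold, observed with perpendicular noise, can
be estimated in Hausdorff distance at the rate $(\log n/n)^{2/(2+d)}$. It is enough
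to take the admissible manifold nearest to the sample. We also prove their lower
bound $n^{-2/(2+d)}$ for data uniform on a tube, the distribution that their
argument uses. For data uniform on each normal fiber, the distribution under which
they state it, we show that the lower bound fails for plane curves.
\end{abstract}

\noindent{\bf Keywords:} Manifold learning, Minimax estimation, Reach.

\section{Introduction}

Suppose that an unknown manifold $M\subset\R^D$ of dimension $d<D$ is seen through
independent observations
\[
Y_i=\xi_i+Z_i,\qquad i=1,\ldots,n,
\]
where $\xi_i\in M$, the vector $Z_i$ is normal to $M$ at $\xi_i$, and
$\norm{Z_i}\le\sigma$. The manifold belongs to the class $\cM$ of those that lie in
a given compact set $\cK$ and have reach at least $\kappa$. Here $0<\sigma<\kappa$
are fixed. The loss is the Hausdorff distance
\[
H(A,B)=\inf\{r:\ A\subset B\oplus r,\ B\subset A\oplus r\},
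\qquad A\oplus r=\{y:\ \dist(y,A)\le r\}.
\]
\citet{gpvw} bounded the minimax risk of this problem from below and from above.
Two distributions for $Y_i$ appear in their paper:
\begin{itemize}
\item $Q_M$, under which $\xi_i$ is uniform on $M$ and, given $\xi_i$, the noise
$Z_i$ is uniform on the normal ball of radius $\sigma$;
\item $U_M$, the uniform distribution on the tube $M\oplus\sigma$.
\end{itemize}
We reprove their two bounds in Sections \ref{sec:lower} and \ref{sec:upper}.

\begin{theorem}\label{thm:lower}
Suppose that $\cK$ contains a $(d+1)$-dimensional ball of radius greater than
$\kappa$. There is $C_1>0$ such that, for all large $n$, every estimator $\hat M$
satisfies
\[
\sup_{M\in\cM}\E_{U_M}\bigl[H(\hat M,M)\bigr]\ge C_1\,n^{-\frac{2}{2+d}}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
There are an estimator $\hat M$ with values in $\cM$ and a constant $C_2$ such
that, for all large $n$,
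\[
\sup_{M\in\cM}\ \max_{P\in\{Q_M,U_M\}}\E_{P}\bigl[H(\hat M,M)\bigr]
\le C_2\left(\frac{\log n}{n}\right)^{\frac{2}{2+d}}.
\]
\end{theorem}

Theorem \ref{thm:upper} contains the original upper bound, with no added
hypothesis. The estimator is a member of $\cM$ whose Hausdorff distance to the
sample is minimal up to $1/n$, so it does not use $\sigma$. Its analysis consists
of one union bound and one deterministic lemma.

Theorem \ref{thm:lower} calls for two comments. First, some condition on $\cK$ is
needed, since otherwise $\cM$ may be empty; the original construction needs one
tacitly. Second, \citet{gpvw} define their model to be $Q_M$ (their Section 2.2),
but prove the lower bound with $U_M$ (their Section 3.2). The densities of these
laws agree only up to constant factors, and this is not enough to transfer the
bound. We do not prove Theorem \ref{thm:lower} with $Q_M$ in place of $U_M$,
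because that statement is false in general.

\begin{proposition}\label{prop:plane}
If $d=1$ and $D=2$, some estimator has risk at most
$C(\log n/n)^{3/4}=o(n^{-2/3})$ under $Q_M$, uniformly over $M\in\cM$.
\end{proposition}

\noindent
The proof is in the Appendix. It is not needed for the two theorems.

\medskip

{\em Related Work.}
The only earlier proof of the upper bound that we know is the original one. It
computes the bracketing entropy of the model, builds a pilot estimator by sieve
maximum likelihood on half of the data, covers the pilot with slabs, and maximizes
a conditional likelihood in each slab. We need none of these steps. We do borrow
from its Step 2c the observation that two nearby manifolds share a normal where
they are farthest apart. The estimators of \citet{al} and \citet{ps} are more
practical, but their guarantees require the noise level to tend to zero.
\citet{as} treat $U_M$ with $\sigma/\kappa$ fixed and small, and obtain the
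pointwise rate $n^{-k/(2k+d)}$ for $C^k$ manifolds. Fitting a manifold of bounded
reach to data was studied, for squared error, by \citet{fmn}. Showing that a
sample meets every small cell is a standard device; see \citet{nsw}.

Our lower bound is the two-point argument of \citet{lecam}, with the same scaling
as in \citet{gpvw}. We make the bump with a diffeomorphism, as \citet{al} do for a
larger class of noise distributions, and we bound its reach as in
\citet[Theorem 4.19]{federer}. For lower bounds with a logarithmic factor, see
\citet{kz}.

\medskip

{\em Notation.}
$B(x,r)$ is the closed ball in $\R^D$, and $\Vol$ is $d$-dimensional volume. We
write $\Y=\{Y_1,\ldots,Y_n\}$. The positive constants $c,C$ may change from line to
line. They depend only on $d,D,\kappa,\sigma$ and $\cK$, as does the meaning of
``small'' and ``large''.

\section{Model Assumptions}

\subsection{Manifold Conditions}

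The {\em reach} of $M$ is the supremum of the $r$ such that every point within $r$
of $M$ has a unique nearest point in $M$. The members of $\cM$ are the smooth
compact $d$-dimensional submanifolds without boundary that lie in $\cK$ and have
reach at least $\kappa$. They need not be connected. For $p\in M$, let $T_p$ and
$N_p=I-T_p$ be the orthogonal projections onto the tangent and normal spaces at
$p$. For a second manifold $M'$ we write $T'_{p'}$ and $N'_{p'}$.

We quote three standard facts.
\begin{enumerate}
\item[(R1)] A compact submanifold $M$ has reach at least $\kappa$ if and only if
$\norm{N_p(q-p)}\le\norm{q-p}^2/(2\kappa)$ for all $p,q\in M$
\citep[Theorem 4.18]{federer}.
\item[(R2)] The second fundamental form of $M\in\cM$ has norm at most $1/\kappa$
\citep[Proposition 6.1]{nsw}. Following a geodesic, we get
$\dist(p+v,M)\le\norm{v}^2/(2\kappa)$ for $v$ tangent at $p$.
\item[(R3)] $\Vol(M\cap B(p,r))\ge cr^d$ for $p\in M\in\cM$ and small $r$
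\citep[Lemma 5.3]{nsw}.
\end{enumerate}
If $u$ is a unit normal at $p$, then (R1) gives $\norm{q-p-\kappa u}^2\ge\kappa^2$
for all $q\in M$. Hence
\begin{equation}\label{eq:ray}
\dist(p+tu,M)=t\qquad\text{for } 0\le t\le\kappa .
\end{equation}

We need three elementary consequences. The first bounds a tube by a paraboloid.
The second is a geometric form of Landau's inequality
$\norm{f'}_\infty^2\le 4\norm{f}_\infty\norm{f''}_\infty$. The third provides the
common normal. In all of them $M,M'\in\cM$.

\begin{lemma}\label{lem:tube}
If $p\in M$, $\norm{w}\le\kappa$ and $\dist(p+w,M)\le s<\kappa$, then
\[
\norm{N_pw}\le s+\frac{\norm{T_pw}^2}{\kappa-s}.
\]
\end{lemma}

\begin{proof}
We may assume that $a=\norm{N_pw}>s$. Write $N_pw=au$. By \eqref{eq:ray},
\[
(\kappa-s)^2\le\norm{w-\kappa u}^2=(\kappa-a)^2+\norm{T_pw}^2 .
\]
Thus $\norm{T_pw}^2\ge(a-s)(2\kappa-a-s)\ge(a-s)(\kappa-s)$.
\end{proof}

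\begin{lemma}\label{lem:angle}
If $M\subset M'\oplus h$, $p\in M$ and $p'\in M'$, then
$\norm{T_p-T'_{p'}}\le C(\sqrt h+\norm{p-p'})$. In particular,
$\norm{T_p-T_q}\le C\norm{p-q}$ for $p,q\in M$.
\end{lemma}

\begin{proof}
Let $t>\sqrt h+\norm{p-p'}$. We may assume that $t$ is small, because
$\norm{T_p-T'_{p'}}\le1$. Let $v$ be a unit tangent vector at $p$. Both $p$ and
$p+tv$ are within $2t$ of $p'$ and, by (R2), within $Ct^2$ of $M'$. By Lemma
\ref{lem:tube}, the vectors $N'_{p'}(p-p')$ and $N'_{p'}(p+tv-p')$ have length at
most $Ct^2$. Subtracting gives $\norm{N'_{p'}v}\le Ct$. Finally,
$\norm{T_p-T'_{p'}}=\norm{N'_{p'}T_p}$, since for subspaces of equal dimension
both sides are the sine of the largest principal angle.
\end{proof}

\begin{lemma}\label{lem:normal}
Let $p\in M$ be a point farthest from $M'$, and let $p'\in M'$ be nearest to $p$.
If $p-p'=hu$ with $\norm u=1$ and $0<h<\kappa$, then $T_pu=T'_{p'}u=0$.
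\end{lemma}

\begin{proof}
The segment to a nearest point is normal there, so $T'_{p'}u=0$. By
\eqref{eq:ray}, the point $o=p'+\kappa u$ is at distance $\kappa$ from $M'$. Since
$M\subset M'\oplus h$, it is at distance at least $\kappa-h=\norm{o-p}$ from $M$.
So $p$ is a point of $M$ nearest to $o$, and $T_pu=0$.
\end{proof}

\subsection{Distributional Assumptions}

Let $\cB=\{(p,z):\ p\in M,\ T_pz=0,\ \norm z\le\sigma\}$. Give $\cB$ the measure
$m$ that is $\Vol$ in $p$ and $(D-d)$-dimensional Lebesgue measure in $z$. The map
$(p,z)\mapsto p+z$ is a bijection from $\cB$ onto $M\oplus\sigma$, so each
observation has a unique decomposition $Y=\xi+Z$ with $(\xi,Z)\in\cB$. The law
$Q_M$ is the image of $m/m(\cB)$.

The Jacobian of this map is $\det(I-A_z)$, where $A_z$ is the shape operator in
the direction $z$ \citep{weyl}. By (R2) it lies between $(1-\sigma/\kappa)^d$ and
$(1+\sigma/\kappa)^d$. The tube contains a ball of radius $\sigma$ and lies in
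$\cK\oplus\sigma$, so its volume, and hence $m(\cB)$, lies between $c$ and $C$.
Therefore $Q_M$ and $U_M$ both have Lebesgue densities between $c$ and $C$ on the
tube, and under either law
\begin{equation}\label{eq:density}
c\,m(E)\le\mathbb{P}\bigl((\xi,Z)\in E\bigr)\le C\,m(E)
\qquad\text{for measurable } E\subset\cB .
\end{equation}

\section{Minimax Lower Bound}\label{sec:lower}

\subsection{A Dented Sphere}

Take a closed $(d+1)$-dimensional ball of radius $R>\kappa$ in $\cK$, and put the
origin at its center. Let $M_0$ be its boundary sphere and fix $p=Re\in M_0$. Fix
a smooth $\psi:\R^D\to[0,1]$, supported in $B(0,1)$, with $\psi(0)=1$. Define
\[
\gamma=ar^2,\qquad
\Phi(x)=x-\gamma\,\psi\Bigl(\frac{x-p}{r}\Bigr)e,\qquad
M_1=\Phi(M_0),\qquad S_j=M_j\oplus\sigma .
\]

\begin{lemma}\label{lem:dent}
There is a constant $a>0$ such that, for all small $r$, we have $M_0,M_1\in\cM$,
$H(M_0,M_1)=\gamma$, and $U_{M_j}(S_0\cap S_1)\ge1-Cr^{d+2}$ for $j=0,1$.
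\end{lemma}

\begin{proof}
For $r\le1$, both $\norm{\Phi'-I}$ and $\norm{\Phi''}$ are at most $\epsilon=Ca$.
So $\Phi$ is a diffeomorphism when $a$ is small. Let $x,y\in M_0$. Up to an error
of length $\epsilon\norm{y-x}^2/2$, the vector $\Phi(y)-\Phi(x)$ equals
\[
\Phi'(x)T_x(y-x)+\Phi'(x)N_x(y-x),
\]
and the first term is tangent to $M_1$ at $\Phi(x)$. The normal component of
$\Phi(y)-\Phi(x)$ therefore has length at most
\[
\Bigl(\frac{1+\epsilon}{2R}+\frac\epsilon2\Bigr)\norm{y-x}^2
\le\Bigl(\frac{1+\epsilon}{2R}+\frac\epsilon2\Bigr)
\frac{\norm{\Phi(y)-\Phi(x)}^2}{(1-\epsilon)^2}.
\]
Since $R>\kappa$, (R1) shows that $M_1$ has reach at least $\kappa$ when $a$ is
small. For small $r$ the dent stays inside the ball, so $M_1\in\cM$.

No point moves by more than $\gamma$, and $\dist(\Phi(p),M_0)=\gamma$. Hence
$H(M_0,M_1)=\gamma$.

The two manifolds differ only in $E_0=M_0\cap B(p,r)$ and $E_1=\Phi(E_0)$, which
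have volume at most $Cr^d$. If a point $\xi+Z$ of $S_j$ is not in $S_{1-j}$, then
$\xi\in E_j$ and $\norm Z>\sigma-\gamma$. By \eqref{eq:density}, this has
probability at most $Cr^d\gamma$.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $r$ so that $Cr^{d+2}=1/(2n)$ in Lemma \ref{lem:dent}. Under each
$U_{M_j}$, the whole sample falls in $S_0\cap S_1$ with probability at least
$1/2$. Given this event, the observations are independent and uniform on
$S_0\cap S_1$, whatever $j$ is. Writing $\E_*$ for expectation under this common
law, we get
\[
\sum_{j=0}^1\E_{U_{M_j}}\bigl[H(\hat M,M_j)\bigr]
\ge\frac12\,\E_*\bigl[H(\hat M,M_0)+H(\hat M,M_1)\bigr]
\ge\frac\gamma2=c\,n^{-\frac2{2+d}} .\qedhere
\]
\end{proof}

\section{Upper Bound}\label{sec:upper}

Fix a sequence $M_1,M_2,\ldots$ that is dense in $(\cM,H)$. One exists because the
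nonempty compact subsets of $\cK$ form a separable metric space. Let $\hat M$ be
the first $M_k$ such that
\begin{equation}\label{eq:estimator}
H(\Y,M_k)\le\inf_{M'\in\cM}H(\Y,M')+\frac1n .
\end{equation}
Both sides are continuous in the data, so $\hat M$ is measurable.

\medskip

\noindent{\bf Outline of proof.}
Where $M$ is farthest from a competitor $M'$, say at distance $h$, the tube of $M$
sticks out of the tube of $M'$ by $h$. It still sticks out if we move along $M$ by
a small multiple of $\sqrt h$ and turn the normal direction by a small
{\em constant} angle. Such a cell has probability of order $h^{d/2}\cdot h$,
whatever $D$ is. Step 1 puts an observation in every cell. Step 2 uses these
observations to exclude $M'$. Step 3 bounds the risk.

\bigskip

\noindent\fbox{\bf Step 1:} {\bf The Sample Meets Every Cell}

\medskip

Call the sample {\em $(\delta,\eta)$-dense} if for every $(p,z)\in\cB$ some
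observation $\xi+Z$ satisfies
\begin{equation}\label{eq:cell}
\norm{\xi-p}\le\delta,\qquad \norm{Z-z}\le\eta,\qquad \norm Z\ge\norm z-\delta^2 .
\end{equation}

\begin{lemma}\label{lem:dense}
Fix $0<\eta\le\sigma$. There are $A\ge1$ and $n_0$, depending on $\eta$ but not on
$M$, with the following property. If $n\ge n_0$ and
$\delta=(A\log n/n)^{1/(2+d)}$, then a sample from $Q_M$ or $U_M$ is
$(\delta,\eta)$-dense with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
Fix $(p,z)\in\cB$. Let $E$ be the set of $(\xi,Z)\in\cB$ that satisfy
\eqref{eq:cell} with the tolerances $\delta,\eta,\delta^2$ halved. Let
$\xi\in M\cap B(p,\delta/2)$. By Lemma \ref{lem:angle},
$\norm{T_\xi z}\le C\delta$, so there is a unit normal $u$ at $\xi$ with
$\norm z\,u$ within $C\delta$ of $z$. Put $\rho=\max(\norm z,\eta/8)$. For large
$n$, the set $E$ contains $(\xi,tv)$ whenever $v$ is a unit normal at $\xi$ and
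\[
\norm{v-u}\le\frac{\eta}{8\sigma},\qquad \rho-\frac{\delta^2}2\le t\le\rho .
\]
These vectors $tv$ fill a $(D-d)$-dimensional volume of at least
$c_\eta\delta^2$, where $c_\eta>0$ also depends on $\eta$. By (R3) and
\eqref{eq:density}, $E$ has probability at least $c_\eta\delta^{d+2}$.

As a subset of $\cK\times B(0,\sigma)\subset\R^{2D}$, the set $\cB$ contains a
$\delta^2/2$-net with at most $C\delta^{-4D}\le Cn^{2D}$ points. If the set $E$ of
every net point contains an observation, then the sample is
$(\delta,\eta)$-dense. This fails with probability at most
$Cn^{2D}\exp(-c_\eta A\log n)$, which is at most $1/n$ for large $A$.
\end{proof}

\medskip

\noindent\fbox{\bf Step 2:} {\bf A Manifold That Fits the Sample Is Close to $M$}

\begin{lemma}\label{lem:fit}
There is a constant $0<\eta\le\sigma/2$ such that the following holds for all
small $\delta$. If the sample is $(\delta,\eta)$-dense and $M'\in\cM$ satisfies
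$H(\Y,M')\le\sigma+\delta^2$, then $H(M,M')\le C\delta^2$.
\end{lemma}

\begin{proof}
Let $\delta\le\eta\le\min\{1,\sigma/2,(\kappa-\sigma)/4\}$. The constants $C$ in
this proof do not depend on $\eta$. Put $h=\max_{p\in M}\dist(p,M')$. In parts (a)
and (b) we show that $h\le C\delta^2$, and there we may assume $h>0$.

\medskip

{\em (a) A rough bound.}
Every point of $M\oplus\sigma$ is within $2\eta$ of $\Y$, and hence within
$\sigma+3\eta<\kappa$ of $M'$. In particular $h<\kappa$. Take $p$, $p'$ and the
common normal $u$ from Lemma \ref{lem:normal}. The point
$p+\min(\sigma,\kappa-h)\,u$ lies in $M\oplus\sigma$. By \eqref{eq:ray}, its
distance from $M'$ is $\min(\sigma+h,\kappa)$. Hence $h\le3\eta$.

\medskip

{\em (b) The sharp bound.}
Take an observation $Y=\xi+Z$ that satisfies \eqref{eq:cell} for $(p,\sigma u)$,
and put
\[
w=Y-p'=hu+(\xi-p)+Z .
\]
Then $\norm w\le\sigma+4\eta\le\kappa$. Write $T'=T'_{p'}$. Since $T'u=T_pu=0$ and
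$T_\xi Z=0$,
\[
T'w=T'(\xi-p)+(T_p-T_\xi)Z+(T'-T_p)(Z-\sigma u).
\]
Lemma \ref{lem:angle} now gives $\norm{T'w}\le C\delta+C\eta\sqrt h$. Because $Y$
is within $s=\sigma+\delta^2$ of $M'$, Lemma \ref{lem:tube} yields
\begin{equation}\label{eq:above}
\norm w^2\le\bigl(s+C\norm{T'w}^2\bigr)^2+\norm{T'w}^2
\le\sigma^2+C\delta^2+C\eta^2h .
\end{equation}
On the other hand, $\langle u,Z\rangle\ge\sigma-\eta\ge\sigma/2$, and
$|\langle\xi-p,Z\rangle|\le C\delta^2$ by (R1) at $\xi$. Together with
$\norm Z\ge\sigma-\delta^2$, this gives
\begin{equation}\label{eq:below}
\norm w^2\ge\norm Z^2+2h\langle u,Z\rangle+2\langle\xi-p,Z\rangle
\ge\sigma^2+\sigma h-C\delta^2 .
\end{equation}
By \eqref{eq:above} and \eqref{eq:below}, $\sigma h\le C\delta^2+C\eta^2h$. Fix
$\eta$ so small that $C\eta^2\le\sigma/2$. Then $h\le C\delta^2$.

\medskip

{\em (c) The reverse inclusion.}
Let $x\in M'$, let $q\in M$ be nearest to $x$, and put $\ell=\norm{x-q}$. Since
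$x$ is within $\sigma+\delta^2$ of an observation, $\ell\le2\sigma+\delta^2$.
Choose $q'\in M'$ within $h$ of $q$. The vector $x-q$ is normal at $q$, and
$\norm{N_q-N'_{q'}}\le C\delta$ by Lemma \ref{lem:angle}. Applying (R1) to $M'$,
\[
(1-C\delta)\ell-h\le\norm{N'_{q'}(x-q')}\le\frac{(\ell+h)^2}{2\kappa}
\le\Bigl(\frac\sigma\kappa+C\delta^2\Bigr)(\ell+h).
\]
Since $\sigma<\kappa$, for small $\delta$ this forces $\ell\le Ch\le C\delta^2$.
\end{proof}

\medskip

\noindent\fbox{\bf Step 3:} {\bf The Risk}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\eta$ from Lemma \ref{lem:fit} and $\delta$ from Lemma \ref{lem:dense}, and
let $n$ be large. Suppose that the sample is $(\delta,\eta)$-dense. Then
$M\subset\Y\oplus2\eta$ and $\Y\subset M\oplus\sigma$, so $H(\Y,M)\le\sigma$. By
\eqref{eq:estimator}, $H(\Y,\hat M)\le\sigma+1/n\le\sigma+\delta^2$, and Lemma
\ref{lem:fit} applies. Thus
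\begin{equation}\label{eq:whp}
\mathbb{P}\bigl(H(\hat M,M)>C\delta^2\bigr)\le1/n .
\end{equation}
The loss never exceeds the diameter of $\cK$, so the risk is at most
$C\delta^2+C/n\le C_2(\log n/n)^{2/(2+d)}$.
\end{proof}

\section{Conclusion and Open Questions}

A manifold in $\cM$ that is as close to the sample as the true manifold already
attains the rate $(\log n/n)^{2/(2+d)}$. We end with three remarks.

\begin{enumerate}
\item Section \ref{sec:upper} uses only the first inequality in
\eqref{eq:density}. So Theorem \ref{thm:upper} extends to all distributions on
$M\oplus\sigma$ whose density is at least a fixed positive constant. The same
estimator works for every $\sigma\in(0,\kappa)$, with constants that depend on
$\sigma$. This answers the part of the adaptation question in \citet{gpvw} that
concerns $\sigma$. We still need to know $d$ and $\kappa$.
\item Under $U_M$ the rate is optimal up to the logarithm. Under $Q_M$ it is not
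optimal for plane curves. We have not determined the minimax rate under $Q_M$,
either in the plane or in higher dimensions.
\item Like the original estimator, \eqref{eq:estimator} searches over all of
$\cM$. We make no claim about computing it efficiently.
\end{enumerate}

\section{Appendix: Proof of Proposition \ref{prop:plane}}

Under $Q_M$ each normal segment carries equal mass on the two sides of $M$. We
show that this balance determines the direction of the normals very accurately.
The idea is related to the self-consistency of principal curves \citep{hs,ds}.

Let $d=1$, $D=2$ and $r=(\log n/n)^{1/4}$. Let $P_n$ be the empirical measure.
Write $\norm{P-P'}_*$ for the supremum of $|P(A)-P'(A)|$ over convex
quadrilaterals $A$.

\medskip

{\em The estimator.}
For a large constant $K$, the following hold with probability at least $1-C/n$
under $Q_M$.
\begin{enumerate}
\item[(i)] $H(\hat M,M)\le r^2$.
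\item[(ii)] $\norm{P_n-Q_M}_*\le Kr^2$.
\item[(iii)] For each arc of $M$ of length $r$ and each side of it, some
observation has $\xi$ in the arc, $Z$ on that side, and $\norm Z\ge\sigma-Kr^3$.
\end{enumerate}
Indeed, (i) follows from \eqref{eq:whp}. Convex quadrilaterals have finite VC
dimension, so $\mathbb{P}(\norm{P_n-Q_M}_*>t)\le Cn^Ce^{-cnt^2}$ \citep{vc}, which
gives (ii). For (iii), cut $M$ into at most $C/r$ arcs with lengths in
$[r/4,r/2]$. For each arc and side, a single observation succeeds with probability
at least $cKr^4=cK\log n/n$. Now take a union bound.

Choose a sequence in $\cM$ that is dense for the sum of $H$ and the $L^1$ distance
between the densities of the laws $Q_M$; this metric is separable. The estimator
is the first member $M'$ of the sequence such that
\[
H(M',\hat M)\le2r^2,\qquad \norm{P_n-Q_{M'}}_*\le2Kr^2,\qquad
\Y\subset M'\oplus(\sigma+r^3),
\]
or $\hat M$ if there is none. Assume (i)--(iii). Then any member close enough to
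$M$ qualifies, so $M'$ exists. It satisfies
\begin{equation}\label{eq:close}
h:=H(M,M')\le3r^2,\qquad \norm{Q_M-Q_{M'}}_*\le3Kr^2 .
\end{equation}
Since the loss is bounded, it suffices to prove $h=O(r^3)$. We may assume $h>0$.

\medskip

{\em Coordinates.}
Apply Lemma \ref{lem:normal}, exchanging $M$ and $M'$ if necessary. We obtain
coordinates $(x,z)$ in which $p=(0,0)\in M$, $p'=(0,-h)\in M'$, and the vertical
axis is normal to both curves at these points. Let $J$ be an arc of $M$ of length
$r$ starting at $p$. For $q\in J$, let $q'$ be the nearest point of $M'$.
Projection onto $M'$ is $2$-Lipschitz on $M'\oplus(\kappa/2)$
\citep[Theorem 4.8(8)]{federer}, so an arc of $M'$ of length at most $2r$ joins
$p'$ to $q'$. By (R2), on this arc and on $J$ the height is $O(r^2)$ and the
normals are within an angle $O(r)$ of the vertical.

Let $x=\lambda(z)$ be the normal line of $M$ at $q$, let $x=\mu(z)$ be that of
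$M'$ at $q'$, and let $\theta(q)$ be the angle between them. Both lines pass
through $q$, so
\[
\mu(z)-\lambda(z)=\alpha(z-z_0),
\qquad z_0=O(r^2),\qquad \theta(q)\le|\alpha|=O(r).
\]

\medskip

{\em The angle is $O(r^2)$.}
Let $f$ and $g$ be the densities of $Q_M$ and $Q_{M'}$, and define
\[
\Psi(f,\lambda)=\int_{-\sigma/2}^{\sigma/2}\sign(z)\int_0^{\lambda(z)}f(x,z)\,dx\,dz .
\]
Consider the normal segments of half-length $\sigma$ centered on the arc of $M$
from $p$ to $q$. They are disjoint, vary continuously, and cross the strip
$|z|\le\sigma/2$. Inside the strip they therefore fill exactly the trapezoid
between the vertical axis and the line $x=\lambda(z)$. On each segment, the point
with signed normal coordinate $t$ has height $t+O(r^2)$. Under $Q_M$ this
coordinate is uniform on $[-\sigma,\sigma]$ given $\xi$. So the parts of the
trapezoid above and below $z=0$ have the same mass up to $O(r^2)$. That is,
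$\Psi(f,\lambda)=O(r^2)$.

The same argument for $M'$ gives $\Psi(g,\mu)=O(r^2)$. This quantity is a
difference of the masses of two convex quadrilaterals, so \eqref{eq:close} gives
$\Psi(f,\mu)=O(r^2)$. Subtracting,
\[
\int_{-\sigma/2}^{\sigma/2}\sign(z)
\int_{\lambda(z)}^{\lambda(z)+\alpha(z-z_0)}f(x,z)\,dx\,dz=O(r^2).
\]
The region of integration lies in $B(p,\sigma)$, where $c\le f\le C$. The outer
integrand has the sign of $\alpha$ unless $z$ is between $0$ and $z_0$. The left
side therefore has absolute value at least $(c-Cz_0^2)|\alpha|$. Hence
$\theta(q)=O(r^2)$, uniformly over $q\in J$.

\medskip

{\em The distance is $O(r^3)$.}
The signed distance from $q$ to $M'$, counted positive upwards, equals $h$ at
$q=p$. Its derivative along $J$ has absolute value $\sin\theta(q)=O(r^2)$. So it
is at least $h-Cr^3$ on all of $J$. By (iii), there is an observation $Y=q+Z$ with
$q\in J$, with $Z$ pointing upwards, and with $\norm Z\ge\sigma-Kr^3$. For
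$w=Y-q'$ we have
\[
\norm{N'_{q'}w}\ge h-Cr^3+\norm Z\cos\theta(q)\ge\sigma+h-Cr^3,
\qquad \norm{T'_{q'}w}\le\sigma\sin\theta(q)\le Cr^2 .
\]
Lemma \ref{lem:tube} with $s=\sigma+r^3$ gives
$\norm{N'_{q'}w}\le\sigma+Cr^3$. Thus $h\le Cr^3$. \qed

\end{document}
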